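# Exact Label Propagation Faster Than Writing Down the Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation gives each of $n$ data points the best-scoring of $c$ labels. Fujiwara and Irie (2014) find these labels exactly in $O(cnt)$ operations. Their iteration count $t$ grows with the precision needed to separate the scores, can be $\Omega(n)$, and is infinite when the best scores tie. Faster linear solvers cannot remove the product $cnt$, which is the size of the score matrix at $t$ bits of precision. This paper finds the exact labels, with high probability, in polynomially fewer bit operations. On $k$-NN graphs in fixed dimension $d$, the cost is $\tilde O(cnt/\min\{c,t\}^{\varepsilon})$ for an explicit $\varepsilon>0$ depending on $d$. For rational inputs we also eliminate $t$ and report all ties. The cost is then $\tilde O(c^{0.995}n^2)$ on every sparse graph and $\tilde O(n^{2+o(1)}+cn^{2-1/(2d)})$ in dimension $d$, compared with $\tilde O(cn^2)$ for exact linear solving.

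## 1. Introduction

Graph-based semi-supervised learning infers missing labels from the similarities among data points. Label propagation (Zhou et al., 2003) does so by solving one linear system per label and taking the largest score at each node. Our goal is to find these maximizers exactly, however close the scores are.

Fujiwara & Irie (2014) tighten bounds on the scores and drop a label once it is decided at every node. This takes $O(cnt)$ operations on a sparse graph. Later work offers several alternatives. Sketches and truncated label lists reduce the dependence on $c$, but are approximate (Talukdar & Cohen, 2014; Ravi & Diao, 2016). Laplacian solvers (Spielman & Teng, 2014) with iterative refinement (Wan, 2006) give $t$ bits of all scores in $\tilde O(cnt)$ bit operations, and exact rational scores in $\tilde O(cn^2)$. Entrywise solvers handle tiny scores efficiently, but nearly equal scores still require many digits (Ghadiri et al., 2025; Farfan et al., 2025). An exact inverse can be stored compactly (Storjohann, 2015; Birmpilis et al., 2023), but extracting all scores from it again costs $\tilde O(cn^2)$.

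We compare scores while computing only a small fraction of their digits. Table 1 gives the resulting costs. To our knowledge, they are the first bounds for exact labeling that are polynomially smaller than the score matrix at the required precision.

*Table 1. Bit complexity of exact labeling on graphs with $O(n)$ edges.*

| Setting | From earlier work | This paper |
|---|---|---|
| $k$-NN graph in $\mathbb R^d$, $t$ bits needed | $\tilde O(cnt)$ | $\tilde O(cnt/\min\{c,t\}^{\varepsilon})$ |
| Any graph, rational input, no margin | $\tilde O(cn^2)$ | $\tilde O(c^{0.995}n^2)$ |
| $k$-NN graph in $\mathbb R^d$, rational input, no margin | $\tilde O(cn^2)$ | $\tilde O(n^{2+o(1)}+cn^{2-1/(2d)})$ |

In the last row, $n^{1/(2d)}$ labels cost essentially as much as one exact linear solve. The gains are asymptotic and concern high precision: we claim none when $t$ is polylogarithmic. Unlike the method of Fujiwara and Irie, ours has a small probability of error.

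Section 2 states the problem and the known tools. Section 3 develops the algorithm. Section 4 examines a worst-case instance, and Section 5 concludes.

## 2. Preliminary

Let $\mathbf W$ be a symmetric nonnegative weight matrix with positive degrees, let $\mathbf D$ be its degree matrix, and put $\mathbf S=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. For the $0/1$ initial label matrix $\mathbf Y^*$ and $0<\alpha<1$, the scores of Zhou et al. are

$$(\mathbf I-\alpha\mathbf S)^{-1}\mathbf Y^*=\mathbf D^{1/2}(\mathbf D-\alpha\mathbf W)^{-1}\mathbf D^{1/2}\mathbf Y^*.$$

We assume that $\mathbf W$ and $\alpha$ are given in fixed point. Scaling a row by a positive number does not change its maximizers. Clearing denominators therefore leads to the following problem.

**Definition 1 (Instance)** *$\mathbf M$ is a symmetric $n\times n$ integer matrix with $m$ nonzeros, nonpositive off-diagonal entries and positive row sums. $\mathbf Y$ is $n\times c$, with $2\le c\le n$. Each row of $\mathbf Y$ has at most one nonzero, which is the square root of a positive integer. The scores $f(x|l)$ are the entries of $\mathbf F=\mathbf M^{-1}\mathbf Y$. The task is to find the set $\arg\max_l f(x|l)$ for every node $x$. The instance is* rational *if $\mathbf Y$ is integral.*

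The random-walk normalization $\mathbf D^{-1}\mathbf W$ gives a rational instance. So does storing $\mathbf S$ rounded down to a fixed-point matrix $\tilde{\mathbf S}$. To see this, let $\mathbf u$ be a sufficiently large multiple of $\mathbf D^{1/2}\mathbf 1$, rounded up. Since $\mathbf S\mathbf D^{1/2}\mathbf 1=\mathbf D^{1/2}\mathbf 1$, the matrix $\mathrm{diag}(\mathbf u)(\mathbf I-\alpha\tilde{\mathbf S})\mathrm{diag}(\mathbf u)$ has positive row sums. Take an integral multiple of it as $\mathbf M$, and take $\mathbf Y=\mathrm{diag}(\mathbf u)\mathbf Y^*$.

We have $\mathbf M^{-1}\ge0$ and $\|\mathbf M^{-1}\|_\infty\le1$, and the same holds for principal submatrices. Multiply $\mathbf M$ by a power of two so that all scores lie in $[0,1/8]$. Choose an integer $b\ge\log_2n$ with $\|\mathbf M\|_\infty\le2^b$, and put $N=nb$. Hadamard's inequality gives $\det\mathbf M\le2^N$. Hence distinct scores of a rational instance differ by at least $2^{-N}$.

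Costs count bit operations. The notation $\tilde O$ hides factors polynomial in $b$ and in the logarithm of the number of bits used. "To $u$ bits" means with absolute error at most $2^{-u}$. We write $\equiv$ for congruence modulo 1, $\{z\}$ for the fractional part of $z$, and $\|z\|$ for its distance to the nearest integer. "With high probability" means with probability $1-n^{-C}$ for any chosen constant $C$.

**Definition 2 (Required precision)** *Let $\gamma_l=\min_x|f(x|l)-\max_{l'\ne l}f(x|l')|$ and $t_l=\log_2(1/\gamma_l)$. If $\gamma_l=0$, set $t_l=N$ for a rational instance and $t_l=\infty$ otherwise.*

Suppose that the method of Fujiwara and Irie, run on a stored $\mathbf S$, drops label $l$ after $j\ge1$ iterations. Its separating bounds are fractions of $\tilde O(j)$ bits, so $t_l=\tilde O(j)$. Thus the average of the $t_l$ is $\tilde O$ of their average iteration count.

Fix $d\ge2$. We call a graph *$d$-separable* if it has bounded degree and comes with a recursive decomposition of the following kind: deleting $O(p^{1-1/d})$ nodes from a part of size $p$ leaves two nonadjacent parts, each smaller by a constant factor. For constant $k$, the $k$-NN graph of distinct points in $\mathbb R^d$ has such a decomposition. It can be found during graph construction in nearly linear expected time (Miller et al., 1997).

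We use fast integer arithmetic, including rational reconstruction and Chinese remaindering, and the following results.

**Fact 1 (Solver;** Spielman & Teng, 2014; for bit complexity, Farfan et al., 2025, Corollary 1.7**)** *For an integer vector $\mathbf z$ with $\tilde O(1)$-bit entries, $\mathbf M^{-1}\mathbf z$ can be computed to $\tilde O(1)$ bits in $\tilde O(m)$ time with high probability.*

Refinement then gives $u$ bits in $\tilde O(mu)$ time. Starting from $\mathbf z_0=\mathbf z$, find an integer vector $\mathbf x_i$ within 1 of $2\mathbf M^{-1}\mathbf z_{i-1}$, and set $\mathbf z_i=2\mathbf z_{i-1}-\mathbf M\mathbf x_i$. Then $\|\mathbf z_i\|_\infty\le2^b$, and $\sum_{i\le u}2^{-i}\mathbf x_i$ is the required approximation.

**Fact 2 (Sparsifier;** Spielman & Srivastava, 2011; Koutis & Xu, 2016**)** *Given a Laplacian on $p$ nodes with $\tilde O(1)$-bit weights, a $(1\pm0.01)$ spectral approximation by a Laplacian with $\tilde O(p)$ edges can be found in nearly linear time with high probability.*

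**Fact 3 (Smith form;** Storjohann, 2000**)** *For a $q\times q$ matrix over $\mathbb Z/\sigma$, the Smith form and invertible transformations to it can be computed in $\tilde O(q^{5/2}\log\sigma)$ time.*

Here and below, $5/2$ serves as a convenient matrix multiplication exponent.

**Fact 4 (Rectangular products;** Uznański, 2026; Amanov et al., 2026**)** *For fixed $a\ge1/2$, a $p\times p$ matrix and a $p\times p^a$ matrix can be multiplied by a bilinear algorithm over $\mathbb Q$ with $p^{1+a+1/(4a)+o(1)}$ operations.*

For $u$-bit integer entries the bit cost is larger by a factor $\tilde O(u)$. Let $\mathrm{MM}(n,c)$ be the cost of multiplying $n\times n$ by $n\times c$ binary matrices over $\mathbb Z$. Tiling with square products, or using $a=1/2$, gives

$$\mathrm{MM}(n,c)=\tilde O(n^2\sqrt c),\qquad \mathrm{MM}(n,c)\le n^{o(1)}(n^2+cn^{3/2}).\tag{1}$$

**Fact 5 (Selected entries;** Alman & Vassilevska Williams, 2026, Theorem 3, with the exponents of Majdoddin, 2026**)** *Let $p\ge K^{18}$. Binary matrices of sizes $p\times K$ and $K\times p$ can be preprocessed in $\tilde O(p^2/K^{0.092})$ time. Afterwards, any entry of their integer product can be computed in $\tilde O(K^{0.403})$ time.*

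The original exponents, $0.063$ and $0.437$, would replace $0.995$ by $0.9965$ in our results.

## 3. Proposed method

Section 3.1 outlines the approach, and Sections 3.2 to 3.5 build its components. Section 3.6 states the algorithm, Section 3.7 proves the main theorems, and Section 3.8 treats further inputs.

### 3.1. Ideas

The sign of a tiny difference $\theta$ is determined by a short window of digits near its leading digit. Such a window is $a\theta$ modulo 1 for a suitable integer $a$. We locate it by binary search with random multipliers. This adapts the use of hashing to find the first differing digit of two numbers (Nisan, 1993).

Windows are cheap when many scores are combinations, with short integer coefficients, of a few long numbers. The long numbers are expanded once, and each score then needs only short pieces of them. On $k$-NN graphs, the long numbers come from the scores on a separator, as in nested dissection (Lipton et al., 1979). On arbitrary graphs, they come from the finite group $\mathbb Z^n/\mathbf M\mathbb Z^n$.

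### 3.2. Comparison by windows

Fix a *resolution* $T$ and a *width* $w$ that is at least a large constant times $\log(nT)$. Let $s=\lceil T/w\rceil$, and draw $\rho\in[0,1)$ with $sw$ random bits. The *multipliers* are

$$1,\qquad a_i=\lfloor2^{iw}\rho\rfloor,\qquad 2^{iw-2}\qquad(1\le i\le s).$$

**Definition 3 (Window routine)** *A call to a window routine contains at most $2c$ requests $(x,l,a)$ per node $x$, where $a$ is a multiplier. For each request it returns $af(x|l)$ modulo 1, to $4w$ bits.*

**Lemma 1 (Comparison)** *Using $O(\log(2T))$ calls, we can process up to $c$ differences $\theta=f(x|l)-f(x|l')$ per node, answering "positive", "negative" or "close" for each. Outside an event of probability $O(nc^2s2^{-w})$ that depends only on $\rho$, every reported sign is correct and "close" implies $|\theta|<2^{-T}$.*

**Proof** We process all differences simultaneously. Two requests give $a\theta$ modulo 1 within $\eta=2^{1-4w}$. Since $|\theta|\le1/8$, the multiplier 1 gives $\theta$ itself within $\eta$. If this estimate exceeds $\eta$ in magnitude, report its sign. Otherwise $|\theta|\le2\eta\le2^{-2w}$.

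Say that *test $i$ passes* if the computed value of $\|a_i\theta\|$ is at most $2^{1-w}$. It always passes when $|\theta|\le2^{-(i+1)w}$. In particular, test 1 passes.

Now let $A=2^{iw}$ and suppose that $1/A\le|\theta|\le2^{-2w}$. Passing requires $\|a_i\theta\|\le\lambda=3\cdot2^{-w}$, and $a_i$ is uniform on $\{0,\dots,A-1\}$. At most $A|\theta|+2\le3A|\theta|$ integers lie within $\lambda$ of a possible value of $a_i\theta$. Each is that close to at most $2\lambda/|\theta|+1$ such values. The probability of passing is therefore at most $6\lambda+3|\theta|\le21\cdot2^{-w}$. By a union bound over all $(x,l,l',i)$, we may assume that passing test $i$ implies $|\theta|<2^{-iw}$.

If test $s$ passes, report "close". Otherwise, bisection finds $i$ such that test $i$ passes and test $i+1$ fails. Then

$$2^{-2w-2}<|2^{iw-2}\theta|<1/4.$$

Knowing this number modulo 1 within $\eta$ determines its sign. □

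**Lemma 2 (Table)** *Given $g\in[0,1]$ to $T+O(w)$ bits, the values $ag$ modulo 1 for all multipliers $a$ can be computed to $6w$ bits in $\tilde O(T+w)$ total time.*

**Proof** For powers of two, read the binary expansion of $g$. For the other multipliers, compute $\rho g$ once and use

$$a_ig=2^{iw}(\rho g)-\{2^{iw}\rho\}\,g.$$

Modulo 1, the first term is read from the expansion of $\rho g$. The second needs one multiplication of $O(w)$-bit numbers. □

### 3.3. Compressed scores

In Sections 3.3 and 3.4 the instance is rational. We represent all exact scores in $\tilde O(n^2)$ bits by a version of the outer product adjoint formula (Storjohann, 2015). Birmpilis et al. (2023) compute that formula in the time of a square $n\times n$ matrix product. We need only sparse solves and products with $c$ columns. Random projection and the trade of dimension against precision follow that line of work and Eberly et al. (2000).

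For a rational matrix $\mathbf A$, let $\langle\mathbf A\rangle$ be the finite group generated by its columns modulo 1. Let $e_1(\mathbf A),e_2(\mathbf A),\dots$ be the invariant factors of this group, ordered so that $e_{i+1}\mid e_i$ and padded with ones.

If $\sigma\mathbf A$ is integral with Smith diagonal $s_1,s_2,\dots$, then $e_i=\sigma/\gcd(\sigma,s_i)$. In particular, $e_i(\mathbf A)=e_i(\mathbf A^T)$. If $\mathbf M\mathbf A$ is integral, then $|\langle\mathbf A\rangle|\le\det\mathbf M$, and so

$$e_i(\mathbf A)\le2^{N/i}.\tag{2}$$

**Lemma 3 (Random projection)** *Let $|\langle\mathbf A\rangle|\le2^N$ and $\kappa\ge1$. Let $\mathbf R$ be a uniformly random binary matrix whose number of columns is a sufficiently large constant times $\kappa+\log N$. With high probability, $e_i(\mathbf A\mathbf R)=e_i(\mathbf A)$ for all $i\le\kappa$.*

**Proof** Put $H=\langle\mathbf A\rangle$ and $G=\langle\mathbf A\mathbf R\rangle$. Since $G\subseteq H$, we have $e_i(\mathbf A\mathbf R)\mid e_i(\mathbf A)$.

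Fix a prime power $p^a$ dividing $e_1(\mathbf A)$. The dimension of the vector space $V=p^{a-1}H/p^aH$ is the number of indices $i$ with $p^a\mid e_i(\mathbf A)$. The analogous statement holds for $G$.

Multiplication by $p^{a-1}$ maps the columns of $\mathbf A$ to a spanning set of $V$. A random subset sum of a spanning set avoids any fixed proper subspace with probability at least $1/2$, as one sees by flipping the coefficient of a vector outside the subspace. By the Chernoff bound, the images of the columns of $\mathbf A\mathbf R$ span a space of dimension at least $\min\{\kappa,\dim V\}$, except with probability $N^{-C-1}$.

This span is a quotient of $p^{a-1}G/p^aG$. Hence, for $i\le\kappa$, $p^a\mid e_i(\mathbf A)$ implies $p^a\mid e_i(\mathbf A\mathbf R)$. A union bound over at most $N$ prime powers finishes the proof. □

**Lemma 4 (Compressed scores)** *In $\tilde O(mn+\mathrm{MM}(n,c)+cn^{3/2})$ time we can find, with high probability, a representation*

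$$\mathbf F\equiv\sum_{0\le j\le\log_2c}\mathbf U_j\mathbf V_j/\sigma_j.\tag{3}$$

*Here $\sigma_j\le2^{\ell_j}$ with $\ell_j=\lceil N/2^j\rceil$. The matrices $\mathbf U_j$ and $\mathbf V_j$ have sizes $n\times q_j$ and $q_j\times c$, with $q_j=\tilde O(2^j)$, and have integer entries in $[0,\sigma_j)$. Any single score can then be computed exactly in $\tilde O(n)$ time.*

**Proof** At the start of level $j$ we hold an integer matrix $\mathbf Y_j$ with $O(b)$-bit entries and an integer $\sigma_j\le2^{\ell_j}$. We maintain two properties of $\mathbf F_j=\mathbf M^{-1}\mathbf Y_j$:

- $\sigma_j\mathbf F_j$ is integral;
- $\mathbf F_j$ is congruent to $\mathbf F$ minus the terms of (3) already found.

Initially $\mathbf Y_0=\mathbf Y$ and $\sigma_0=e_1(\mathbf F)$. By Lemma 3, $\sigma_0$ is the least common denominator of $\mathbf F\mathbf R$ for a random $\mathbf R$ with $O(\log N)$ columns. Solving to $O(N)$ bits and applying rational reconstruction gives it in $\tilde O(mn)$ time.

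*Projection.* Let $\kappa=2^{j+1}$ and $q_j=\Theta(\kappa+\log N)$, so that $q_j\ell_j=\tilde O(n)$. Draw binary matrices $\mathbf R$ of size $c\times q_j$ and $\mathbf P$ of size $q_j\times n$. Compute $\mathbf M^{-1}\mathbf Y_j\mathbf R$ and $\mathbf P\mathbf M^{-1}$ to $\ell_j+O(b)$ bits, in $\tilde O(mn)$ time. Multiplying and rounding gives the exact integer matrices

$$\mathbf U_j=\sigma_j\mathbf F_j\mathbf R\bmod\sigma_j,\qquad\mathbf A=\sigma_j\mathbf P\mathbf F_j.$$

To multiply $\mathbf P\mathbf M^{-1}$ by $\mathbf Y_j$, split each of its rows into one row per binary digit. This produces $\tilde O(n)$ rows, so the cost is $\tilde O(\mathrm{MM}(n,c))$.

*Elimination.* Two applications of Lemma 3, the second to the transpose, show that $\mathbf F_j$ and $\mathbf P\mathbf F_j\mathbf R$ share their first $\kappa$ invariant factors. The Smith form of $\mathbf A\mathbf R$ modulo $\sigma_j$ thus gives $\tau=e_\kappa(\mathbf F_j)$. Consider

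$$\tau\langle\mathbf F_j\rangle\ \supseteq\ \tau\langle\mathbf F_j\mathbf R\rangle\ \xrightarrow{\ \mathbf P\ }\ \tau\langle\mathbf P\mathbf F_j\mathbf R\rangle.$$

The map is onto, and both outer groups have order $\prod_{i\le\kappa}(e_i(\mathbf F_j)/\tau)$. So the inclusion is an equality and the map is injective. The equality shows that

$$\tau\mathbf A\mathbf R\mathbf V_j=\tau\mathbf A\pmod{\sigma_j}$$

has a solution, which we obtain from the Smith form. Injectivity shows that $\tau(\mathbf F_j-\mathbf F_j\mathbf R\mathbf V_j)$ is integral. Set $\sigma_{j+1}=\tau$; by (2), it is at most $2^{\ell_{j+1}}$. This step costs $\tilde O(cq_j^{3/2}\ell_j)=\tilde O(cn^{3/2})$.

*New right-hand side.* Let $\mathbf E=\mathbf F_j-\mathbf U_j\mathbf V_j/\sigma_j$, which is congruent to $\mathbf F_j-\mathbf F_j\mathbf R\mathbf V_j$. For every $\mathbf E'\equiv\mathbf E$, both $\mathbf M\mathbf E'$ and $\tau\mathbf E'$ are integral. Writing $\mathbf U_j=\sum_h2^h\mathbf U_{j,h}$ in binary gives

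$$\mathbf U_j\mathbf V_j/\sigma_j\equiv\sum_h\mathbf U_{j,h}\{2^h\mathbf V_j/\sigma_j\}.$$

The right side is a matrix product of inner dimension $\tilde O(n)$. Its second factor is read from the binary expansion of $\mathbf V_j/\sigma_j$.

We evaluate this product and $\mathbf F_j$ to $b+3$ bits and reduce their difference modulo 1. The result $\tilde{\mathbf E}$ has entries in $[0,1)$ and is within $2^{-b-2}$ of some $\mathbf E'\equiv\mathbf E$. Rounding $\mathbf M\tilde{\mathbf E}$ gives $\mathbf Y_{j+1}=\mathbf M\mathbf E'$, whose entries are at most $2^{b+1}$ in magnitude. This restores both properties in $\tilde O(mc+\mathrm{MM}(n,c))$ time.

Once $\kappa>c$ we have $\tau=1$, because $\langle\mathbf F_j\rangle$ has $c$ generators. This proves (3). One entry of (3) costs $\tilde O(\sum_jq_j\ell_j)=\tilde O(n)$, and the score is its fractional part. □

### 3.4. Windows on arbitrary graphs

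Evaluating every entry of (3) would still cost $\tilde O(cn^2)$. However, the windows of all scores are entries of thin matrix products, and a call requests only a sparse set of them.

**Lemma 5 (General window routine)** *Given (3), there is a window routine of resolution $N$ whose setup and calls each cost $\tilde O(c^{0.995}n^2)$.*

**Proof** Let $K=\lfloor c^{1/18}\rfloor$ and $w=\lceil N/K\rceil$. There are $O(K)$ multipliers, each of $\tilde O(n)$ bits.

For levels with $2^j\ge K$, compute $\mathbf U_j\mathbf V_j$ modulo $\sigma_j$ in full. Tiling by square products costs $\tilde O(cnq_j^{1/2}\ell_j)=\tilde O(cn^2/\sqrt K)$. Also reduce all multipliers modulo $\sigma_j$. Since $\ell_j\le w$, the contribution of these levels to one request can then be found to $5w$ bits in $\tilde O(w)$ time.

For the other levels, expand $\mathbf U_j$ in base $2^w$. Their sum is congruent to a product $\mathbf H\mathbf G$. Here $\mathbf H$ has integer entries in $[0,2^w)$, and $\mathbf G$ stacks the matrices $\{2^{hw}\mathbf V_j/\sigma_j\}$. The inner dimension is $\sum_jq_j\lceil\ell_j/w\rceil=\tilde O(K)$.

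For each multiplier $a$, compute $\mathbf G_a=\lfloor2^{6w}\{a\mathbf G\}\rfloor$ directly. This takes $\tilde O(cK^2n)$ time in total. Because $\mathbf H$ is integral, $2^{-6w}\mathbf H\mathbf G_a$ equals $a\mathbf H\mathbf G$ modulo 1 up to an error $\tilde O(K)2^{-5w}\le2^{-4w-1}$. So each request needs one entry of one integer product $\mathbf H\mathbf G_a$.

These entries have $O(w)$ bits and are determined by their residues modulo the first $O(w)$ primes. Reduce the factors modulo each prime, split the residues into bits, and cut the inner dimension into slices of length $K$. For each $a$ this leaves $\tilde O(w)$ products of binary $n\times K$ and $K\times c$ matrices. Cut each into $\lceil n/c\rceil$ blocks of $c$ rows and apply Fact 5. Preprocessing and one call together cost

$$\tilde O\Big(K\cdot w\cdot\frac nc\cdot\frac{c^2}{K^{0.092}}+cn\cdot w\cdot K^{0.403}\Big)=\tilde O\Big(\frac{cn^2}{K^{0.092}}\Big).$$

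This dominates the other costs, including $\tilde O(n^2+cKn)$ for the modular reductions. Finally, $0.092/18>0.005$. □

### 3.5. Windows on k-NN graphs

Now let the graph of $\mathbf M$ be $d$-separable. The instance need not be rational.

Choose an integer $1\le r\le\sqrt T$, and follow the decomposition until all parts have at most $r$ nodes. Let $B$ be the set of deleted nodes. Charging $O(p^{-1/d})$ to each node of each split part of size $p$, and summing geometrically, gives $|B|=O(n/r^{1/d})$.

For a connected component $J$ of the remaining graph, let $\partial J\subseteq B$ be its neighbors. Bounded degree gives $|\partial J|=O(r)$ and $\sum_J|\partial J|=O(|B|)$.

We compute every $\mathbf M_{JJ}^{-1}$ exactly by Fact 1 and rational reconstruction, in $\tilde O(\sum_J|J|^3)=\tilde O(nT)$ time. Let $\Delta_J\le2^{rb}$ be its least common denominator, and put

$$\mathbf H_J=-\Delta_J\mathbf M_{JJ}^{-1}\mathbf M_{J,\partial J},\qquad\mathbf F^\circ_J=\mathbf M_{JJ}^{-1}\mathbf Y_J.$$

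The matrix $\mathbf H_J$ is integral with $O(rb)$-bit entries. For $x\in J$,

$$f(x|l)=f^\circ(x|l)+\sum_{v\in\partial J}H_J(x,v)\,\frac{f(v|l)}{\Delta_J}.\tag{4}$$

Each $\mathbf Y_J$ has at most $r$ nonzeros. Hence at most $rn$ values $f^\circ(x|l)$ are nonzero, and all can be computed to $\tilde O(T)$ bits in $\tilde O(rnT)$ time.

**Lemma 6 (Separator window routine)** *Given the scores on $B$ to $T+\tilde O(r)$ bits, there is a window routine of resolution $T$ whose setup and calls each cost $\tilde O(cnT/r^{1/d}+rnT)$. For a rational instance, the term $rnT$ can be replaced by $nT$.*

**Proof** Take $w=\Theta(rb+\log(nT))$, large enough that all entries of $\mathbf H_J$ are below $2^w$. Apply Lemma 2 to the scores on $B$ and to all $f(v|l)/\Delta_J$ with $v\in\partial J$. These $O(c|B|)$ tables cost $\tilde O(c|B|T)$.

Also tabulate the nonzero $f^\circ(x|l)$, in $\tilde O(rnT)$ time. In a rational instance, $f^\circ(x|l)$ is instead an integer below $2^w$ times $1/\Delta_J$. These integers cost $\tilde O(nr^2)$ in total, and one table per component suffices.

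A request at a node of $B$ is a lookup. For $x\in J$, multiply (4) by the requested multiplier and substitute the table entries. This is valid modulo 1 because the coefficients are integers, and the error is $O(r)2^{-5w}\le2^{-4w}$. A call therefore costs

$$\tilde O\Big(cw\Big(n+\sum_J|J||\partial J|\Big)\Big)=\tilde O(cnr^{2-1/d})=\tilde O(cnT/r^{1/d}).\qquad\square$$

It remains to find the scores on $B$ without expanding all the other scores. Define

$$\mu=\min\{1/2,\,2/d\},\qquad\varepsilon_d=\mu(1/d-\mu/4).$$

Thus $\varepsilon_2=3/16$, $\varepsilon_3=5/48$, and $\varepsilon_d=1/d^2$ for $d\ge4$.

**Lemma 7 (Separator scores)** *Suppose also that $r\le c^\mu$. Fix $\zeta>0$ and let $Q=cn\,r^{-1/d+\mu/4+\zeta}$. With high probability, the scores on $B$ can be computed to $\tilde O(T)$ bits in $\tilde O((Q+rn)T)$ time.*

**Proof** These scores satisfy $\boldsymbol\Lambda\mathbf F_B=\mathbf Z$, where

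$$\boldsymbol\Lambda=\mathbf M_{BB}-\sum_J\mathbf M_{BJ}\mathbf M_{JJ}^{-1}\mathbf M_{JB},\qquad\mathbf Z=\mathbf Y_B-\sum_J\mathbf M_{BJ}\mathbf F^\circ_J.$$

The Schur complement $\boldsymbol\Lambda$ is symmetric, with nonpositive off-diagonal entries and diagonal entries at most $2^b$. Moreover,

$$\boldsymbol\Lambda\mathbf 1=(\mathbf M\mathbf 1)_B-\sum_J\mathbf M_{BJ}\mathbf M_{JJ}^{-1}(\mathbf M\mathbf 1)_J\ge\mathbf 1.$$

Hence $\|\boldsymbol\Lambda^{-1}\|_\infty\le1$ and $\mathbf I\preceq\boldsymbol\Lambda\preceq2^{b+1}\mathbf I$. The term of component $J$ is a block on $\partial J\times\partial J$. We compute all blocks and $\mathbf Z$ to $\tilde O(T)$ bits in $\tilde O((rn+c|B|)T)$ time.

*Products.* Consider a block of order $p=O(r)$. Since $p^{1/\mu}=O(c)$, Fact 4 with $a=1/\mu$ multiplies it by $c$ columns in $O(cp^{1+\mu/4+\zeta})$ operations. Summing over blocks, we can compute $\boldsymbol\Lambda\mathbf X$ to $u$ bits in $\tilde O(Qu)$ time, for any $\mathbf X$ with $c$ columns and entries of magnitude $2^{O(b)}$.

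*Low precision.* The matrix $\boldsymbol\Lambda$ is a Laplacian with $O(rn)$ edges plus a diagonal matrix with entries at least 1. Round the weights and this diagonal to $O(\log n)$ fractional bits, apply Fact 2, and round again. In $\tilde O(rn)$ time this gives a strictly diagonally dominant $\hat{\boldsymbol\Lambda}$ with $\tilde O(|B|)$ nonzeros and $0.9\boldsymbol\Lambda\preceq\hat{\boldsymbol\Lambda}\preceq1.1\boldsymbol\Lambda$.

The iteration $\mathbf X\leftarrow\mathbf X+\hat{\boldsymbol\Lambda}^{-1}(\mathbf Z-\boldsymbol\Lambda\mathbf X)$ reduces the $\boldsymbol\Lambda$-norm of each error column by a factor of at least 9. This norm is within a factor $2^{O(b)}$ of the maximum norm. So $O(b)$ steps, each carried out to $O(b)$ bits using Fact 1, solve a system with $O(b)$-bit right-hand sides to any constant number of bits. The cost is $\tilde O(Q)$.

*High precision.* Suppose that the entries of $\boldsymbol\Lambda^{-1}\mathbf Z$ lie in $[-1,1]$ and that $\mathbf Z$ is known to $2u+3$ bits. We compute $\boldsymbol\Lambda^{-1}\mathbf Z$ to $u$ bits recursively. The previous step handles $u=1$.

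For $u>1$, let $h=\lceil u/2\rceil$ and find the solution $\mathbf X_1$ to $h$ bits. Put $\mathbf Z'=2^h(\mathbf Z-\boldsymbol\Lambda\mathbf X_1)$. The entries of $\boldsymbol\Lambda^{-1}\mathbf Z'$ lie in $[-1,1]$, and one product gives $\mathbf Z'$ to $2u+2-h\ge2(u-h)+3$ bits. Solve this system to $u-h$ bits, obtaining $\mathbf X_2$, and return $\mathbf X_1+2^{-h}\mathbf X_2$.

Each of the $O(\log u)$ recursion levels costs $\tilde O(Qu)$. Taking $u=\tilde O(T)$ proves the lemma. □

### 3.6. Labeling algorithm

Algorithm 1 doubles the resolution until every node is decided. Following Fujiwara & Irie (2014), it discards labels that no undecided node needs. All comparisons use Lemma 1.

**Algorithm 1** Exact labeling from an initial resolution $T$

```
1: X := all nodes;  L := all labels
2: repeat
3:   draw ρ; set up a window routine of resolution T for the labels in L
4:   for all x in X simultaneously do
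5:     run a knockout tournament on L (on "close", either label advances)
6:     compare the champion with every other label in L
7:     C(x) := the champion and all labels not reported smaller
8:     if |C(x)| = 1, or the instance is rational and T ≥ N, then
9:       output C(x) and remove x from X
10:  L := union of C(x) over x in X;  T := 2T
11: until X is empty
```

### 3.7. Theoretical analyses

**Theorem 1 (Labeling results)** *With high probability, every set output by Algorithm 1 equals $\arg\max_lf(x|l)$, and the algorithm terminates whenever the instance is rational or all maximizers are unique.*

**Proof** Run each randomized subroutine at resolution $T$ with failure probability $(nT)^{-C}$ for a large constant $C$. A union bound over all subroutines and phases lets us assume that none fails.

A maximizer is never reported smaller than the champion. By induction, both $L$ and $C(x)$ contain all maximizers of every undecided node $x$. Thus a singleton $C(x)$ is correct.

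If the instance is rational and $T\ge N$, then "close" means equal. The champion is then a maximizer, and $C(x)$ is exactly the set of maximizers.

Each tournament round lowers the best remaining score by less than $2^{-T}$. So every member of $C(x)$ is within $(\lceil\log_2c\rceil+1)2^{-T}$ of the maximum. A label $l$ that survives line 10 shares some $C(x)$ with another label, and therefore

$$\gamma_l\le(\lceil\log_2c\rceil+1)2^{-T}.\tag{5}$$

If all maximizers are unique, every $\gamma_l$ is positive, so eventually no label survives. □

**Theorem 2 (Computational cost)** *With high probability, the exact labeling is found within the following bounds.*

1. *Let the graph be $d$-separable, fix $0<\varepsilon<\varepsilon_d$, and order the labels so that $t_1\ge\dots\ge t_c$. Without knowledge of the $t_l$, the cost is*
$$\tilde O\Big(n\max_{1\le j\le c}\frac{j\,t_j}{\min\{j,t_j\}^{\varepsilon}}\Big).$$
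*This is at most $\tilde O(cnt/\min\{c,t\}^\varepsilon)$ for $t=t_1$, and also at most $\tilde O(n\sum_lt_l)$.*
2. *For every rational instance, the cost is $\tilde O(mn+c^{0.995}n^2)$.*
3. *For a rational instance on a $d$-separable graph, the cost is $\tilde O(n^{2+o(1)}+cn^{2-1/(2d)})$.*

*In parts 2 and 3, the same time suffices to output the winning score of every node as an exact fraction.*

**Proof** Each phase makes $\tilde O(1)$ calls to its window routine.

For part 1, start at $T=1$. In a phase with $j$ live labels, use Lemmas 6 and 7 with $j$ in place of $c$ and $r=\lfloor\min\{j,T\}^\mu\rfloor$. For small enough $\zeta$, the phase costs

$$\tilde O\big(jnT(r^{-1/d+\mu/4+\zeta}+r/j)\big)=\tilde O\big(jnT/\min\{j,T\}^\varepsilon\big).$$

Every live label satisfies $T=\tilde O(t_l)$. This follows from (5) for the preceding phase, or from $T<2N$ if the instance is rational and $\gamma_l=0$. Hence $T=\tilde O(t_j)$. The function $jT/\min\{j,T\}^\varepsilon$ is nondecreasing in both arguments and grows at most linearly in $T$. Summing over the logarithmically many phases gives the first two bounds. The third follows from $jt_j\le\sum_lt_l$.

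For part 2, start at $T=N$, so that there is only one phase. Apply Lemma 4 with the first estimate in (1), and then Lemma 5.

For part 3, start at $T=N$ and take $r=\lfloor\sqrt n\rfloor$. By the second estimate in (1), Lemma 4 costs $\tilde O(n^{2+o(1)}+cn^{3/2+o(1)})$. It then gives the exact scores on $B$ in $\tilde O(c|B|n)=\tilde O(cn^{2-1/(2d)})$ time. Lemma 6 adds $\tilde O(n^2+cn^{2-1/(2d)})$. The claim follows since $2-1/(2d)>3/2$.

In parts 2 and 3, Lemma 4 also gives the $n$ winning scores in $\tilde O(n^2)$ time. □

### 3.8. Extension

**Unrounded square roots.** Part 1 already covers the exact symmetric normalization. Parts 2 and 3 also give its labels, including ties, when the labeled nodes have a constant number $\nu$ of distinct degrees. This includes all unweighted graphs of bounded degree.

Write $\mathbf F=\sum_{i\le\nu}\xi_i\mathbf F^{(i)}$, where each $\xi_i$ is the square root of an integer and each $\mathbf F^{(i)}$ solves a rational instance with matrix $\mathbf M$. For a score difference $\theta\ne0$, the algebraic integer $\theta\det\mathbf M$ has at most $2^\nu$ conjugates, each of magnitude $2^{O(N)}$. Their product is a nonzero integer, so $|\theta|\ge2^{-O(N)}$. One phase with $T=O(N)$ therefore suffices. Apply Lemma 4 to each $\mathbf F^{(i)}$.

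For part 3, combine the exact values on $B$, and tabulate the numbers $\xi_i/\Delta_J$ in place of $1/\Delta_J$. For part 2, use

$$a\xi_if^{(i)}=\lfloor a\xi_i\rfloor f^{(i)}+\{a\xi_i\}f^{(i)}.$$

The proof of Lemma 5 works for any $O(K)$ integer multipliers of $\tilde O(n)$ bits and any output precision $O(w)$. The two terms thus require only requests with multipliers $\lfloor a\xi_i\rfloor$ and 1.

We do not obtain a margin-free bound for unrounded roots of arbitrary degrees. At the center of a weighted star with labeled leaves, the score of a label is proportional to the sum of the square roots of its leaf weights. That case contains the sum-of-square-roots problem, for which we know of no polynomial-time algorithm.

**Dense graphs and negative weights.** Let $\mathbf M$ be any nonsingular integer matrix and let $\mathbf Y$ be integral, with scores of magnitude $2^{O(b)}$. Scale $\mathbf M$ so that the scores lie in $[-1/16,1/16]$.

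Birmpilis et al. (2023, Section 9) compute a representation $\mathbf M^{-1}\equiv\sum_i\mathbf u_i\mathbf v_i^T/e_i$, with integer vectors and $e_i=e_i(\mathbf M^{-1})$, in $\tilde O(n^{\omega+o(1)})$ time. Here $\omega$ is the matrix multiplication exponent. Reduce the $i$-th vectors modulo $e_i$, multiply by $\mathbf Y$, and group the indices $2^j\le i<2^{j+1}$ over the denominator $e_{2^j}$. This gives (3) with $j\le\log_2n$.

In Lemma 5, the additional levels cost $\tilde O(nq_j\sqrt c\,\ell_j)=\tilde O(n^2\sqrt c)$. Exact labeling therefore takes $\tilde O(n^{\omega+o(1)}+c^{0.995}n^2)$ time, which is $\tilde O(n^{2.995})$ for every $c\le n$.

## 4. Worst-case evaluation

We report no experiments. Instead, we show that the high-precision regime occurs on simple graphs with a constant $\alpha$.

**Lemma 8 (Hard instance)** *Let $2\le c\le n/16$ be a power of two, and let $\alpha=1/2$. There is a rational instance on an unweighted $n$-node tree of maximum degree 4 in which $\Omega(n)$ nodes have all of the following properties:*

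- *the maximizer is unique;*
- *all $c$ scores agree within a factor $1+2^{-\Omega(n)}$;*
- *the winning score has a denominator of $\Omega(n)$ bits.*

**Proof** Join a node $o$ to the roots $u$ and $v$ of two complete binary trees, each with $c$ leaves. Attach a path of $h=\lfloor n/8\rfloor$ nodes to $u$ and a path of $h+1$ nodes to $v$. The remaining nodes, at least $n/2$ of them, form a path attached to $o$.

Give label 1 to two leaves of the first binary tree, and label 2 to two leaves of the second. Give every other label to one leaf of each. All labeled nodes have degree one. So, before the scaling of Section 2, $\mathbf M=2\mathbf D-\mathbf W$ and $\mathbf Y=\mathbf Y^*$.

Let $x$ lie on the path at $o$, and let $g$ be row $x$ of $\mathbf M^{-1}$. Eliminating the binary trees and the two shorter paths gives

$$g(u)=\frac{g(o)}{\lambda-\phi_h},\qquad g(v)=\frac{g(o)}{\lambda-\phi_{h+1}},$$

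where $7\le\lambda\le8$, $\phi_1=1/2$ and $\phi_{j+1}=1/(4-\phi_j)$. The sequence $\phi_j$ strictly decreases, and its successive differences shrink by a factor of at least 12. Hence $1<g(u)/g(v)\le1+O(12^{-h})$.

Up to a common positive factor, label 1 scores $2g(u)$, label 2 scores $2g(v)$, and all others score $g(u)+g(v)$. This proves the first two properties.

At distance $j$ from the labeled nodes, the Neumann series shows that every score lies in $(0,2^{-j}]$. Its denominator is thus at least $2^j$. The far half of the path at $o$ has all three properties. □

On this instance every $t_l$ is $\Omega(n)$, so writing the scores at the required precision takes $\Omega(cn^2)$ bits. The lower bounds of Fujiwara and Irie remain zero at the end of the long path for $\Omega(n)$ iterations. Their method prunes no label during that time and performs $\Omega(cn^2)$ operations.

The winning scores alone occupy $\Omega(n^2)$ bits as fractions, and bounded-degree trees are $d$-separable. When those fractions are part of the output, part 3 of Theorem 2 is therefore optimal up to a factor $n^{o(1)}$ for $c\le n^{1/(2d)}$ and $b=n^{o(1)}$. We do not prove a matching lower bound for the labels alone.

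## 5. Conclusions

Exact label propagation can be polynomially cheaper than computing the scores that define it. Comparing scores through short windows improves the $cnt$ bound on $k$-NN graphs in every fixed dimension. Combined with a compressed form of the exact solution, it also improves the margin-free $cn^2$ bound on all sparse rational instances and resolves every tie. It remains open whether $n^{2+o(1)}$ time suffices for all sparse rational instances and any number of labels.
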